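\documentclass[11pt,reqno]{amsart}

\usepackage[margin=25mm,a4paper]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\pr}{\mathbf P}
\newcommand{\ex}{\mathbf E}
\newcommand{\ind}{\mathds 1}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title[Exact rates for CIR and squared Bessel processes]{Cox--Ingersoll--Ross and squared Bessel processes with converging coefficients: exact rates and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Cox--Ingersoll--Ross processes that start from the same positive point, are driven by the same Brownian motion, and have coefficients $(a_n,b_n,\sigma_n)$ at distance $\eps_n\to0$ from $(a_0,b_0,\sigma_0)$, where $a_n,\sigma_n>0$ and $b_n\ge0$ for all $n\ge 0$. For every $p\ge1$, and without the Feller condition, we find the exact order of the $p$-th moment of the uniform distance between the processes on a fixed time interval. If $\delta_0=4a_0/\sigma_0^2\ge1$, the order is $\eps_n^p$. If $\delta_0<1$, it is $\eps_n^p$ for $p\le p_*=(2-\delta_0)^2/(4(1-\delta_0))$ and $\eps_n^{p_*}(\log(1/\eps_n))^{-3/2}$ for $p>p_*$. For $b_0>0$ the upper bounds hold uniformly over all time intervals of unit length. For the squared Bessel limit $b_0=0$ we also find the exact dependence on the time horizon, provided that $\delta_0\ge1$, or $p\le p_*$, or $\sigma_n=\sigma_0$.
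\end{abstract}
\maketitle

\section{Introduction}
\subsection{Historical background}
The square-root diffusion of Cox, Ingersoll and Ross (CIR) \cite{CIR} is a basic model of a non-negative mean-reverting quantity. Without mean reversion it becomes a multiple of a squared Bessel process. Its diffusion coefficient is not Lipschitz, and pathwise uniqueness rests on the theorem of Yamada and Watanabe \cite{YW}. Their method also yields stability under perturbation of the coefficients; see \cite{HT} for rates obtained in this way for other non-Lipschitz equations.

Mishura, Ralchenko and Kushnirenko \cite{MRK} studied the equations
\begin{equation}\label{CIRn}
X_n(t)=x_0+\int_0^t(a_n-b_nX_n(s))\,ds+\sigma_n\int_0^t\sqrt{X_n(s)}\,dW_s,\quad n\ge0,
\end{equation}
with $x_0,a_n,\sigma_n>0$, $b_n\ge0$ and
\begin{equation}\label{epsn}
\eps_n\coloneqq\abs{a_n-a_0}+\abs{b_n-b_0}+\abs{\sigma_n-\sigma_0}\to0 .
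\end{equation}
They work under the Feller condition $2a\ge\sigma^2$. Their Theorem~4.1 bounds $\sup_{t\le T}\ex\abs{X_n(t)-X_0(t)}$ by an explicit quantity of order $\eps_n$, which contains the factor $e^{b_nT}$. Their Theorems~4.8 and~4.9 bound the second moment by $O(\eps_n^{1/2})$ and $O(\eps_n)$, respectively.

Differentiability of the CIR process in its parameters was studied by Ould Aly \cite{OuldAly}. More is known about dependence on the initial value. Local Lipschitz estimates for an inaccessible boundary are given in \cite{CHJ}. Hefter and Herzwurm \cite{HH} deduced the Lipschitz property in $L_1$ from the comparison theorem. They also showed that, for squared Bessel processes of dimension $\delta<2$, it fails at the initial value $0$ in every $L_p$ with $p>1$. Vostrikova \cite{Vostrikova} differentiated the Bessel flow for $\delta>1$. The work closest in method to ours is that of Elad Altman \cite{Altman}. He computed the derivative in the initial value in every dimension, identified it with the density of the process of dimension $\delta+2$, and found its integrability threshold, which is the exponent $p_*$ below. For the different problem of time discretization, optimal $L_1$ rates were recently obtained in \cite{LQZ}.

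\subsection{Overview of the results}
Let $\delta_0=4a_0/\sigma_0^2$, so that the Feller condition reads $\delta_0\ge2$. Put
\[
p_*(\delta)=\frac{(2-\delta)^2}{4(1-\delta)}=1+\frac{\delta^2}{4(1-\delta)}\quad\text{for }0<\delta<1,\qquad p_*(\delta)=\infty\quad\text{for }\delta\ge1,
\]
write $p_*=p_*(\delta_0)$, and define for $p\ge1$ and $0<\eps\le1$
\begin{equation}\label{omega}
\omega_p(\eps)=\begin{cases}\eps^p,&p\le p_*,\\ \eps^{p_*}\bigl(1+\log(1/\eps)\bigr)^{-3/2},&p>p_*.\end{cases}
\end{equation}
Our main result, Theorem~\ref{main}, shows that under \eqref{CIRn}--\eqref{epsn}, for every fixed $T>0$ and $p\ge1$,
\[
\ex\sup_{t\le T}\abs{X_n(t)-X_0(t)}^p\asymp\omega_p(\eps_n),\quad n\to\infty .
\]
This holds for every $\delta_0>0$, whatever the direction from which the coefficients approach their limit. Thus the dependence on the coefficients is Lipschitz in all $L_p$ exactly when $\delta_0\ge1$, and nothing changes at the Feller threshold. For $\delta_0<1$ we also obtain two-sided tail bounds for deviations between $\eps_n$ and a small constant.

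The theorem covers long time intervals as well. If $b_0>0$, the upper bound is uniform over all intervals of unit length. If $b_0=0$, the moment on $[0,T]$, $T\ge1$, is at most a constant times
\[
T^p\,\omega_p\bigl(1\wedge(\abs{a_n-a_0}+\abs{\sigma_n-\sigma_0}+b_nT)\bigr),
\]
and this order is exact if $p\le p_*$ or $\sigma_n=\sigma_0$.

For the upper bounds we extend the derivative formula of \cite{Altman} to the coefficients. Now every excursion from zero contributes, and not only the first one. We estimate the tail of this derivative and transfer the estimate to finite differences by a convexity argument, which remains useful when the $p$-th moment of the derivative is infinite. For the lower bounds with $p>p_*$ we construct an event on which one process lingers near zero without hitting it, while the other is pushed away. The power $3/2$ comes from a ballot-type estimate for Brownian motion, of the kind familiar from Bramson's work \cite{Bramson}.

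\subsection{Structure of the paper}
Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:der} treats the derivative and the upper bounds. Section~\ref{sec:sep} proves the lower bound in dimensions below one. The main theorem and its consequences are in Section~\ref{sec:main}. Two estimates for Brownian motion are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
Let $W$ be a Wiener process on a filtered probability space $(\Omega,\FF,(\FF_t),\pr)$ satisfying the usual conditions. For $z>0$, $\delta>0$ and $b\ge0$, the unique non-negative strong solution of
\begin{equation}\label{Z}
Z_t=z+\int_0^t(\delta-bZ_s)\,ds+2\int_0^t\sqrt{Z_s}\,dW_s
\end{equation}
is said to have parameters $(z,\delta,b)$. In particular, $4X_n/\sigma_n^2$ has parameters $(4x_0/\sigma_n^2,4a_n/\sigma_n^2,b_n)$. We write
\[
R=\sqrt Z,\quad \kappa=\frac{1-\delta}2,\quad \mu=1-\frac\delta2,\quad \zeta=\inf\{t:Z_t=0\},\quad A_t=\int_0^t\frac{ds}{Z_s}.
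\]
Note that $p_*(\delta)=\mu^2/(2\kappa)$ for $\delta<1$. By $Z'$ we denote a second solution, with parameters $(z',\delta',b')$ and the same $W$, and $R'=\sqrt{Z'}$. Finally,
\[
\Psi_q(y)=y^{-q}(1+\log y)^{-3/2},\quad y\ge1 .
\]
Unnumbered positive constants $c,C$ may change from line to line. They depend only on the quantities fixed in the statement being proved. For the classical facts below, see \cite{GJY} and \cite[Chapter XI]{RY}.

\subsection{Distributional properties}
Put $\ell(t)=\int_0^te^{-bs}ds$ and $\psi(t)=\int_0^te^{bs}ds$. For $t>0$ the variable $Z_t/\ell(t)$ is non-central chi-squared, with $\delta$ degrees of freedom and non-centrality $ze^{-bt}/\ell(t)$. Hence $\pr(Z_t=0)=0$ and
\begin{equation}\label{laplace}
\ex Z_t=ze^{-bt}+\delta\ell(t),\qquad
\ex e^{-\lambda Z_t}=(1+2\lambda\ell(t))^{-\delta/2}\exp\Bigl(-\frac{\lambda ze^{-bt}}{1+2\lambda\ell(t)}\Bigr).
\end{equation}
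For every $S>0$ we have
\begin{equation}\label{timechange}
Z_t=Se^{-bt}\,\widehat Z_{\psi(t)/S},
\end{equation}
where $\widehat Z$ has parameters $(z/S,\delta,0)$ with respect to another Wiener process. If $\delta\ge2$, then $\zeta=\infty$ a.s. If $\delta<2$ and $b=0$, then $z/(2\zeta)$ has the Gamma distribution with shape $\mu$.

\subsection{Path-wise properties}
By the comparison theorem \cite[Theorem IX.3.7]{RY}, $Z\le Z'$ a.s.\ whenever $z\le z'$, $\delta\le\delta'$ and $b\ge b'$. Comparison with $b=0$ and scaling give, for $\nu\ge1$,
\begin{equation}\label{moments}
\ex\sup_{s\le t}Z_s^\nu\le C(z+t)^\nu,\quad t\ge0,
\end{equation}
where $C$ depends only on upper bounds for $\nu$ and $\delta$.

On any time interval where $Z>0$, the It\^o formula gives
\begin{equation}\label{R}
dR_t=-\Bigl(\frac{\kappa}{R_t}+\frac b2R_t\Bigr)dt+dW_t.
\end{equation}
For $\delta>1$ this holds on all of $[0,\infty)$. On an interval where both $Z$ and $Z'$ are positive, the gap $D=R'-R$ therefore solves
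\begin{equation}\label{ode}
\frac{dD}{dt}=\Bigl(\frac{\kappa}{RR'}-\frac b2\Bigr)D+g(R'),\qquad g(r)=\frac{\delta'-\delta}{2r}-\frac{(b'-b)r}{2}.
\end{equation}
If $\delta<2$, then $A$ maps $[0,\zeta)$ onto $[0,\infty)$. Denote its inverse by $\alpha$. Lamperti's relation states that, for some Wiener process $B$,
\begin{equation}\label{lamperti}
R_{\alpha(u)}=R_0\exp\Bigl(B_u-\mu u-\frac b2\alpha(u)\Bigr),\qquad \alpha(u)=\int_0^uR_{\alpha(v)}^2\,dv .
\end{equation}

We shall also use a tube estimate. If $\varphi$ is Lipschitz on $[0,s]$, $\varphi(0)=R_0$ and $0<h<\min\varphi$, then
\begin{equation}\label{tube}
\pr\Bigl(\sup_{t\le s}\abs{R_t-\varphi(t)}\le h\Bigr)\ge c .
\end{equation}
Here $c$ depends only on upper bounds for $s$, $\delta$, $b$, $1/h$, $\max\varphi$, $1/(\min\varphi-h)$ and the Lipschitz constant. This follows from Girsanov's theorem, because inside the tube $R-\varphi$ is a Wiener process with bounded drift.

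\section{Derivative with respect to the coefficients and upper bounds}\label{sec:der}
\subsection{The derivative}
For $s\le t$ set
\[
J_{s,t}=\frac{R_t}{R_s}\exp\Bigl(\kappa\int_s^t\frac{du}{Z_u}-\frac b2(t-s)\Bigr)\quad\text{if }Z>0\text{ on }[s,t],
\]
and $J_{s,t}=0$ otherwise. For $b=0$ the next lemma is contained in \cite{Altman}.

\begin{lemma}\label{l:J}
$\ex[J_{s,t}\mid\FF_s]=e^{-b(t-s)}$ a.s.
\end{lemma}
\begin{proof}
Since $Z_s>0$ a.s., the Markov property reduces the claim to $s=0$. Let $\tau_N$ be the exit time of $Z$ from $(1/N,N)$. By \eqref{R}, for $t\le\tau_N$ we have $e^{bt}J_{0,t}=\exp(\int_0^tR_u^{-1}dW_u-A_t/2)$. By Girsanov's theorem, $\ex[e^{bt}J_{0,t};\tau_N>t]$ is the probability that the process with parameters $(z,\delta+2,b)$ stays in $(1/N,N)$ on $[0,t]$. This probability tends to $1$ as $N\to\infty$.
\end{proof}

Fix $h_0,h_1,h_2\ge0$ with $h_2\le b$. For $\theta\in[0,1]$ let $Z^{(\theta)}$ have parameters $(z+\theta h_0,\delta+\theta h_1,b-\theta h_2)$. This family increases in $\theta$. Let $J^{(\theta)}$ correspond to $Z^{(\theta)}$, and put
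\[
U^{(\theta)}_t=h_0J^{(\theta)}_{0,t}+\int_0^t\bigl(h_1+h_2Z^{(\theta)}_s\bigr)J^{(\theta)}_{s,t}\,ds .
\]
The paths of $U^{(\theta)}$ are lower semicontinuous, so the suprema below are measurable.

\begin{lemma}\label{l:der}
For $t\ge0$ and $\theta\in[0,1)$, we have $(Z_t^{(\theta+\eta)}-Z_t^{(\theta)})/\eta\to U_t^{(\theta)}$ in $L_1$ as $\eta\downarrow0$.
\end{lemma}
\begin{proof}
We may take $t>0$ and $\theta=0$, and omit this index. Let $\eta_j\downarrow0$ and $V_j=(Z_t^{(\eta_j)}-Z_t)/\eta_j\ge0$. By monotonicity and convergence of the means, a.s.\ $Z_u^{(\eta_j)}\downarrow Z_u$ for $u=t$ and for almost all $u$.

Fix a path with $Z_t>0$, and $s<t$ such that $Z>0$ on $[s,t]$. Solving \eqref{ode} with $Z'=Z^{(\eta_j)}$, we get
\[
V_j=(R_t+R_t')\Bigl(\frac{D_s}{\eta_j}\Phi_s+\int_s^t\frac{h_1+h_2Z_u'}{2R_u'}\Phi_u\,du\Bigr),\qquad
\Phi_u=\exp\int_u^t\Bigl(\frac\kappa{R_vR_v'}-\frac b2\Bigr)dv .
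\]
By bounded convergence, the contribution of the integral tends to $\int_s^t(h_1+h_2Z_u)J_{u,t}\,du$. The contribution of $D_s$ is non-negative, and for $s=0$ it tends to $h_0J_{0,t}$. Take $s=0$ if $\zeta>t$. Otherwise let $s$ decrease to the last zero before $t$. In both cases $\liminf_jV_j\ge U_t$.

By Lemma~\ref{l:J},
\[
\ex U_t=h_0e^{-bt}+\int_0^t(h_1+h_2\ex Z_s)e^{-b(t-s)}ds .
\]
This equals $\lim_j\ex V_j$, as one sees by differentiating the linear equation $\frac d{dt}\ex Z_t=\delta-b\ex Z_t$ in the parameters. Dominated convergence now gives $\ex\abs{V_j-U_t}=2\ex(U_t-V_j)^++\ex V_j-\ex U_t\to0$.
\end{proof}

\begin{proposition}\label{p:convex}
Let $F\in C^1[0,\infty)$ be non-decreasing, let $I$ be a compact time interval, and put $G=\sup_{t\in I}\bigl(F(Z_t^{(1)})-F(Z_t^{(0)})\bigr)$. Then for all $y>0$
\[
\ex(G-y)^+\le\sup_{0\le\theta<1}\ex\Bigl(\sup_{t\in I}F'(Z_t^{(\theta)})U_t^{(\theta)}-y\Bigr)^+ .
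\]
\end{proposition}
\begin{proof}
Denote the right-hand side by $\Sigma$. By monotone convergence, we may assume that $F'$ is bounded and replace $I$ by a finite set $\{t_1,\dots,t_k\}$. Split $\{G>y\}$ into disjoint events $E_i$ on which the maximum defining $G$ is attained at $t_i$. The function $f(\theta)=\sum_i\ex[F(Z^{(\theta)}_{t_i});E_i]$ is continuous on $[0,1]$, by comparison and \eqref{laplace}. By Lemma~\ref{l:der}, its right derivative is
\[
\sum_i\ex\bigl[F'(Z^{(\theta)}_{t_i})U^{(\theta)}_{t_i};E_i\bigr]\le y\pr(G>y)+\Sigma .
\]
Hence $\ex[G;G>y]=f(1)-f(0)\le y\pr(G>y)+\Sigma$.
\end{proof}

\subsection{The tail of the derivative}
The following functional dominates the derivative after the time change \eqref{timechange}. The term $Z_s/(z+s)$ is needed for the bounds that are uniform in time.

\begin{proposition}\label{p:tail}
Fix $M\ge2$ and $m\ge0$. Let $Z$ have parameters $(z,\delta,0)$ with $0<z\le1$ and $1/M\le\delta\le M$, and let $1+1/M\le q\le M\wedge p_*(\delta)$. Then
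\[
\Xi=\sup_{t\le1}\,(1+Z_t)^m\Bigl(zJ_{0,t}+\int_0^t\Bigl(1+\frac{Z_s}{z+s}\Bigr)J_{s,t}\,ds\Bigr)
\]
satisfies $\pr(\Xi>y)\le C\Psi_q(y)$ for all $y\ge1$, with $C=C(M,m)$.
\end{proposition}
\begin{proof}
Put $w(r)=r(1+r^2)^m$. If $\delta\ge3/2$, then $J_{s,t}\le R_t/R_s$, and so
\[
\Xi\le\sup_{t\le1}w(R_t)\Bigl(1+\int_0^1\frac{ds}{R_s}+\int_0^1\frac{R_s}{z+s}\,ds\Bigr).
\]
By \eqref{R}, the first integral equals $2(R_1-R_0-W_1)/(\delta-1)$. By \eqref{moments}, each $L_\nu$ norm of the second is at most $C\int_0^1s^{-1/2}ds$. Thus all moments of $\Xi$ are bounded, and Markov's inequality gives the claim.

From now on $\delta<3/2$, so $1/4<\mu\le1-1/(2M)$. Put $k=\mu^2/(2q)$. Then $1/(32M)\le k\le1/2$, and $k\ge\kappa$ because $q\le p_*(\delta)$.

\emph{Step 1: one excursion.} Let $\pr_r$ be the law of $R$ started at $r>0$, and let
\[
Q=\sup\{w(R_t)e^{kA_t}:t\le1,\ t<\zeta\},\qquad H(r)=r^\mu K_0(r)+w(r)^{q+1},
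\]
where $K_0$ is the Macdonald function (see Appendix~\ref{app:yor}). We claim that
\begin{equation}\label{Q}
\pr_r(\lambda Q>y)\le C(\lambda+\lambda^{q+1})H(r)\Psi_q(y),\quad r,\lambda>0,\ y\ge1 .
\end{equation}
Write $V_u=R_{\alpha(u)}=re^{B_u-\mu u}$. For an integer $j\ge0$ and $u\in[j,j+1]$,
\[
w(V_u)\le w(V_j)\exp\Bigl((2m+1)\sup_{j\le v\le j+1}(B_v-B_j)\Bigr).
\]
The last factor is independent of $(B_v)_{v\le j}$ and has all moments. A union bound and Markov's inequality give
\[
\pr_r(\lambda Q>y)\le C\sum_{j\ge0}\ \min_{\nu\in\{1,q+1\}}\Bigl(\frac{\lambda e^{kj}}y\Bigr)^\nu\ex_r\bigl[w(V_j)^\nu;\alpha(j)\le1\bigr].
\]
The term $j=0$ is at most $(\lambda w(r)/y)^{q+1}$. For $j\ge1$, Lemma~\ref{l:yor} bounds the expectation by $Cr^\mu K_0(r)e^{-qkj}j^{-3/2}$. Indeed, $\mu^2/2=qk$, and $\int_0^\infty w(v)^\nu v^{-\mu-1}K_0(v)\,dv\le C$ since $\nu-\mu\ge1/(2M)$.

Put $j_0=k^{-1}\log y$ and $s_j=e^{k(j-j_0)}$. The sum over $j\ge1$ is then at most
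\[
C(\lambda+\lambda^{q+1})r^\mu K_0(r)\,y^{-q}\sum_{j\ge1}j^{-3/2}\min\{s_j,s_j^{1-q}\}.
\]
The minimum is at most $e^{-c\abs{j-j_0}}$, and $1+j_0\le2j(1+\abs{j-j_0})$. So the last series is at most $C(1+j_0)^{-3/2}$, which proves \eqref{Q}.

\emph{Step 2: decomposition by levels.} Let $r_i=2^i\sqrt z$, $i\in\mathbb Z$. Let $\tau_{i,1}=\inf\{t\ge0:R_t=r_i\}$, and let $\tau_{i,l+1}$ be the first visit to $r_i$ after the first zero following $\tau_{i,l}$. Denote by $Q_{i,l}$ the functional $Q$ of the path $R_{\tau_{i,l}+\cdot}$, and put $\Lambda_i=1+r_i^2/(z+\tau_{i,1})$.

Fix $t\le1$ with $R_t>0$, and let $\mathcal I$ be the component of $\{R>0\}$ containing $t$. Only $s\in\mathcal I$ contribute to the integral in $\Xi$. For such $s\le t$, choose $i$ so that the supremum of $R$ over $\mathcal I\cap[0,s]$ lies in $[r_i,2r_i)$. On $\mathcal I$ the path starts from $0$ or from $r_0$. It therefore visits $r_i$ in $\mathcal I$, for the first time at some $\bar\tau_i\le s$, and $\bar\tau_i$ is one of the $\tau_{i,l}$. Moreover,
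\[
\Bigl(1+\frac{Z_s}{z+s}\Bigr)J_{s,t}\le8r_i\Lambda_i\,R_t\,\frac1{Z_s}\exp\Bigl(k\int_s^t\frac{du}{Z_u}\Bigr).
\]
The integral of the right-hand side over $s\in[\bar\tau_i,t]$ is at most $8k^{-1}r_i\Lambda_iR_t\exp(k\int_{\bar\tau_i}^tdu/Z_u)$. Also $(1+Z_t)^mzJ_{0,t}\le r_0Q_{0,1}$. Consequently,
\[
\Xi\le C\sum_{i\in\mathbb Z}r_i\Lambda_i\max_{l:\,\tau_{i,l}\le1}Q_{i,l}\le\sup_{i,l:\,\tau_{i,l}\le1}\lambda_iQ_{i,l},\qquad\lambda_i=C(1+\log^2r_i)\,r_i\Lambda_i,
\]
where an empty maximum is $0$. We have used that $\sum_i(1+\log^2r_i)^{-1}$ is bounded uniformly in $z$.

\emph{Step 3: summation.} Let $N_i=\#\{l:\tau_{i,l}\le1\}$. Since $\lambda_i$ is $\FF_{\tau_{i,1}}$-measurable, the strong Markov property and \eqref{Q} give
\begin{equation}\label{sum}
\pr(\Xi>y)\le C\Psi_q(y)\sum_iH(r_i)\,\ex\bigl[(\lambda_i+\lambda_i^{q+1})N_i\bigr].
\end{equation}
If $N_i>l$, then each of the first $l$ descents from $r_i$ to $0$ lasts at most one unit of time. The Gamma law gives $\pr_r(\zeta>1)\ge c(1\wedge r^{2\mu})$. Hence
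\[
\ex[N_i\mid\FF_{\tau_{i,1}}]\le C(1\vee r_i^{-2\mu})\ind_{\tau_{i,1}\le1}.
\]
By \eqref{moments}, $\pr(\tau_{i,1}\le t)\le C_\nu((z+t)/r_i^2)^\nu$ for all $t\ge0$ and $\nu\ge1$. Thus $\pr(\Lambda_i\ge1+v)\le C_\nu v^{-\nu}$ for $v>0$, and the Cauchy--Schwarz inequality yields
\[
\ex[\Lambda_i^{q+1};\tau_{i,1}\le1]\le C_\nu(1\wedge r_i^{-\nu})\quad\text{for every }\nu\ge1 .
\]
The $i$-th term of the series in \eqref{sum} is therefore at most $Cr_i^{1-\mu}(1+\abs{\log r_i})^{2q+3}$ if $r_i\le1$, and at most $C/r_i$ if $r_i>1$. The series is bounded uniformly in $z$, $\delta$ and $q$.
\end{proof}

\subsection{Upper bounds for the distance}
\begin{proposition}\label{p:upper}
Fix $\delta_0>0$, $p\ge1$ and $M\ge1$. There are $\bar\eps\in(0,1)$ and $C$ with the following property. Let $0<\eps\le\bar\eps$, $z,z'\in(0,M]$, $b,b'\in[0,M]$, and
\[
\abs{z-z'}\le\eps(z\wedge z'),\qquad\max\{\abs{\delta-\delta_0},\abs{\delta'-\delta_0},\abs{b-b'}\}\le\eps .
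\]
Let $I$ be a compact time interval of length at most $M$, and assume that $I\subset[0,M]$ or $b\wedge b'\ge1/M$. Then $\ex\sup_IZ^p\le C$, and $\Delta=\sup_I\abs{Z-Z'}$ satisfies $\ex\Delta^p\le C\omega_p(\eps)$. If $\delta_0<1$, then also $\pr(\Delta>\eps y)\le C\Psi_{p_*}(y)$ for $1\le y\le1/\eps$.
\end{proposition}
\begin{proof}
Let $Z^{(\theta)}$ interpolate between the parameters $(z\wedge z',\delta\wedge\delta',b\vee b')$ and $(z\vee z',\delta\vee\delta',b\wedge b')$. Both $Z$ and $Z'$ lie between $Z^{(0)}$ and $Z^{(1)}$. Take $F(x)=(1+x)^p$ in Proposition~\ref{p:convex}. Then $G\ge\max\{\Delta,\Delta^p\}$.

Fix $\theta\in[0,1]$. In this paragraph we omit it and write $(z,\delta,b)$ for the parameters of $Z^{(\theta)}$. We have $h_0\le\eps z$, $h_1\le2\eps$ and $h_2\le\eps$. Let $t_1=\max I$, and apply \eqref{timechange} with $S=z+\psi(t_1)$. Put $\hat z=z/S\le1$ and $v(t)=\psi(t)/S$, so that $v(t_1)\le1$. Since $dt/Z_t=dv/\widehat Z_v$, we have $J_{s,t}=e^{-b(t-s)}\widehat J_{v(s),v(t)}$. For $s\le t_1$ we have $\ell(s)\le M$, whence
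\[
Z_s=\bigl(ze^{-bs}+\ell(s)\bigr)\frac{\widehat Z_{v(s)}}{\hat z+v(s)}\le2M\frac{\widehat Z_{v(s)}}{\hat z+v(s)} .
\]
A change of variables now gives, for $t\le t_1$,
\[
U_t\le2M\eps\,Se^{-bt}\Bigl(\hat z\widehat J_{0,v(t)}+\int_0^{v(t)}\Bigl(1+\frac{\widehat Z_u}{\hat z+u}\Bigr)\widehat J_{u,v(t)}\,du\Bigr).
\]
For $t\in I$ we have $Se^{-bt}\le2Me^{M^2}$, so $Z_t\le C\widehat Z_{v(t)}$. With \eqref{moments}, this proves the first assertion. It also shows that $\sup_IF'(Z)U\le C\eps\,\widehat\Xi$, where $\widehat\Xi$ is the functional of Proposition~\ref{p:tail} for $\widehat Z$, with $m=p-1$.

Take $q=p+1$ if $\delta_0\ge1$, and $q=p_*(\delta_0-\eps)$ if $\delta_0<1$. The function $p_*(\cdot)$ is non-decreasing and tends to $\infty$ at $1$. So for small $\bar\eps$, Proposition~\ref{p:tail} applies to all $\theta$ with one constant. By Proposition~\ref{p:convex}, for $y\ge1$,
\[
\eps y\,\pr(G>2\eps y)\le\ex(G-\eps y)^+\le C\eps\int_y^\infty\Psi_q(u)\,du\le C\eps y\,\Psi_q(y).
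\]
Thus $\pr(G>\eps y)\le C\Psi_q(y)$ for all $y\ge1$. Since $\Delta^p\le\min\{G^p,G\}$,
\begin{align*}
\ex\Delta^p&\le\eps^p+p\eps^p\int_1^{1/\eps}y^{p-1}\pr(G>\eps y)\,dy+\eps\int_{1/\eps}^\infty\pr(G>\eps y)\,dy\\
&\le\eps^p+C\eps^p\int_1^{1/\eps}y^{p-1}\Psi_q(y)\,dy+C\Psi_q(1/\eps).
\end{align*}
For $\delta_0\ge1$ this is at most $C\eps^p$.

For $\delta_0<1$ we have $0\le p_*-q\le C\eps$, so $\Psi_q\le\eps^{-C\eps}\Psi_{p_*}\le C\Psi_{p_*}$ on $[1,1/\eps]$. This gives the tail bound. The integral $\int_1^{1/\eps}y^{p-1}\Psi_{p_*}(y)\,dy$ is bounded for $p\le p_*$; the case $p=p_*$ is included because $3/2>1$. For $p>p_*$ it is at most $C\eps^{-p}\Psi_{p_*}(1/\eps)$. In both cases $\ex\Delta^p\le C\omega_p(\eps)$.
\end{proof}

\section{Separation of two processes of dimension less than one}\label{sec:sep}
For $\delta<1$ the coefficient $\kappa$ in \eqref{ode} is positive, so a small gap grows while the processes are near zero. We now bound from below the probability that it grows by a given factor.

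\begin{proposition}\label{p:lower}
Fix $\delta_0\in(0,1)$, $T>0$ and $M\ge4$. There is $c>0$ with the following property. Let $\eps>0$, $z,z'\in(0,M]$, $b,b'\in[0,M]$ and $\max\{\abs{\delta-\delta_0},\abs{\delta'-\delta_0},\abs{b-b'}\}\le M\eps$. Assume one of the conditions
\begin{itemize}
\item[(A)] $\abs{\delta-\delta'}+\abs{b-b'}\ge\eps$;
\item[(B)] $z,z'\ge1/M$ and $\abs{z-z'}\ge\eps$.
\end{itemize}
Then
\[
\pr\bigl(\abs{Z_T-Z_T'}>\eps y,\ Z_T\wedge Z_T'\le1\bigr)\ge c\,\Psi_{p_*}(y),\quad1\le y\le c/\eps .
\]
\end{proposition}
\begin{proof}
The range of $y$ is empty unless $\eps\le c$, so we may take $\eps$ small. Then $\delta$ and $\delta'$ stay in a compact subset of $(0,1)$.

\emph{Step 1: creating a gap.} We find $c_1\in(0,1]$ and a stopping time $\tau$ such that $\pr(\tau\le T/4)\ge c$ and, on this event, $R'_\tau\in[1/M,M]$ and $\abs{D_\tau}\ge\eta\coloneqq c_1\eps$. Under (B), take $\tau=0$ and $c_1=1/(2M)$.

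Assume (A). The function $g$ in \eqref{ode} depends linearly on $(\delta'-\delta,b'-b)$, and it has at most one positive zero when this vector is non-zero. By homogeneity and compactness, there is $c_0>0$ such that $\abs g\ge c_0\eps$ on one of the intervals $[1,2]$ and $[3,4]$. Call this interval $I$. By the chi-squared law, $R'_{T/8}$ lies in the middle half of $I$ with probability at least $c$. By \eqref{tube}, the event $E=\{R'\in I\text{ on }[T/8,T/4]\}$ then has probability at least $c$.

Let $\tau=\inf\{t:R_t'\in[1,4],\ \abs{D_t}\ge\eta\}$. On $E\cap\{\tau>T/4\}$ we have $\abs D<\eta$ and $R\ge1/2$ throughout $[T/8,T/4]$. Integrating \eqref{ode} over this interval gives $c_0\eps T/8\le(2+(1+M)T)c_1\eps$, which is false for small $c_1$. For such $c_1$ we have $E\subset\{\tau\le T/4\}$.

At time $\tau$, restart $R$ from $R'_\tau-\eta$ if $D_\tau>0$, and from $R'_\tau+\eta$ if $D_\tau<0$. By comparison, the restarted process lies above the original one in the first case and below it in the second. In the second case interchange the names of the two processes. By the strong Markov property, it remains to prove that
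\begin{equation}\label{goal}
\pr\bigl(Z'_{T'}-Z_{T'}>\eps y,\ Z_{T'}\le1\bigr)\ge c\,\Psi_{p_*}(y)
\end{equation}
uniformly in $T'\in[3T/4,T]$, when $R_0\in[1/(2M),M]$ and $D_0=\eta$. About $g$ we shall use only that
\[
\abs{g(r)}\le C_1\eta\,(r^{-1}+r),\qquad C_1=M/c_1 .
\]
Let $N$ be the constant of Lemma~\ref{l:ballot}, and put $C_2=N+MT$. Fix $\rho\in(0,1/(2M))$ so small that, for all admissible $\kappa$,
\begin{equation}\label{rho}
9\rho^2N\le T/4,\qquad6C_1e^{C_2}\rho/\kappa\le1/4 .
\end{equation}

\emph{Step 2: descent to the level $\rho$.} While $R\in[\rho,M+1]$ and $D\in[\eta/2,2\eta]$, equation \eqref{ode} gives $\abs{dD/dt}\le C\eta$. Choose a constant $s\in(0,T/4]$ with $Cs<1/2$. Apply \eqref{tube} to the linear path from $R_0$ to $\rho/2$ on $[0,s]$, with $h=\rho/4$. With probability at least $c$, the process $R$ hits $\rho$ before time $s$, and $D\in[\eta/2,2\eta]$ at the hitting time. We take this time as the new origin.

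\emph{Step 3: growth of the gap.} Let $L\ge1$ satisfy $\eta e^{\kappa L}\le\rho$. Define $\xi_u$ by $R_{\alpha(u)}=\rho e^{1-\xi_u}$. By \eqref{lamperti},
\[
\xi_u=1-B_u+\int_0^uf(\xi_v)\,dv,\qquad f(x)=\mu+\tfrac12b\rho^2e^{2-2x}.
\]
The drift $f$ is bounded on $[0,\infty)$. By Girsanov's theorem and the It\^o formula, on paths that stay positive on $[0,L]$ the law of $\xi$ has density
\[
\exp\Bigl(\int_1^{\xi_L}f(x)\,dx-\frac12\int_0^L(f^2+f')(\xi_u)\,du\Bigr)
\]
with respect to the law of a Wiener process started at $1$. For $x\ge0$ we have $(f^2+f')(x)\le\mu^2+Ce^{-2x}$. So the density is at least $ce^{-\mu^2L/2}$ on the event $\mathcal E_L$ of Lemma~\ref{l:ballot}, and
\begin{equation}\label{PE}
\pr(\mathcal E_L)\ge c\,e^{-\mu^2L/2}L^{-3/2}.
\end{equation}

Work on $\mathcal E_L$. Then $R\le3\rho$ up to time $\alpha(L)$, and $\alpha(L)\le9\rho^2N\le T/4$. In the rest of this step we regard $R$, $R'$ and $D$ as functions of $u=A_t$. Equation \eqref{ode} becomes
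\[
\frac{dD}{du}=\Bigl(\kappa-\kappa\frac D{R'}-\frac b2R^2\Bigr)D+R^2g(R').
\]
Let $u_1$ be the minimum of $L$ and the exit time of $e^{-\kappa u}D(u)$ from $(0,3\eta)$. On $[0,u_1]$ we have $0\le D\le3\rho e^{-\kappa(L-u)}$. Hence $R\le R'\le6\rho\le1$ and $\abs{R^2g(R')}\le6C_1\rho\eta$. Furthermore,
\[
\frac D{R'}\le1\wedge\frac DR\le\Bigl(\frac DR\Bigr)^{\kappa}\le2e^{\kappa\xi_u-\kappa^2(L-u)} .
\]
By the definition of $\mathcal E_L$, the function $\Gamma(u)=\int_0^u(\kappa D/R'+bR^2/2)\,dv$ takes values in $[0,C_2]$ for $u\le u_1$. Now
\[
e^{-\kappa u+\Gamma(u)}D(u)=D(0)+\int_0^ue^{-\kappa v+\Gamma(v)}R^2g(R')\,dv ,
\]
and by \eqref{rho} the last integral is at most $\eta/4$ in absolute value. Therefore
\[
\tfrac14e^{-C_2}\eta\le e^{-\kappa u}D(u)\le\tfrac94\eta\quad\text{on }[0,u_1].
\]
This forces $u_1=L$. At the stopping time $\alpha(L)$ we thus have $D\ge c\eta e^{\kappa L}$ and $R\in[\rho/e,\rho]$.

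\emph{Step 4: keeping the gap.} Steps 2 and 3 take time at most $T/2$. By \eqref{tube}, with conditional probability at least $c$ the process $R$ stays in $[\rho/6,2\rho]$ for the next $T$ units of time. During this period \eqref{ode} gives $dD/dt\ge-C(D+\eta)$, and hence $D+\eta\ge c_2\eta e^{\kappa L}$, as long as $D>0$.

Define $L$ by $e^{\kappa L}=C_3y$, where the constant $C_3\ge e$ satisfies $c_2C_3-1>6/(c_1\rho)$. Then $L\ge1$, and the condition $\eta e^{\kappa L}\le\rho$ holds for $y\le c/\eps$. With this choice $D$ stays above $6\eps y/\rho$ during the whole period. Consequently, $Z'_{T'}-Z_{T'}\ge R_{T'}D_{T'}>\eps y$ and $Z_{T'}\le4\rho^2\le1$. By \eqref{PE}, the probability in \eqref{goal} is at least
\[
c\,(C_3y)^{-p_*(\delta)}(1+\log y)^{-3/2}.
\]
Since $\abs{p_*(\delta)-p_*}\le C\eps$ and $y\le1/\eps$, this proves \eqref{goal}.
\end{proof}

\section{Exact order of the distance in integral norms}\label{sec:main}
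We return to the equations \eqref{CIRn}. Indices with $\eps_n=0$ are discarded, since then $X_n=X_0$.

\begin{theorem}\label{main}
Let $x_0>0$, let $a_n,\sigma_n>0$ and $b_n\ge0$ for all $n\ge0$, and assume \eqref{epsn}. Let $p\ge1$, and define $\omega_p$ by \eqref{omega}. The following bounds hold for all sufficiently large $n$, with constants $c,C>0$ independent of $n$.
\begin{itemize}
\item[$(i)$] For every $T>0$, with constants depending on $T$,
\[
c\,\omega_p(\eps_n)\le\ex\abs{X_n(T)-X_0(T)}^p\le\ex\sup_{t\le T}\abs{X_n(t)-X_0(t)}^p\le C\omega_p(\eps_n).
\]
If $\delta_0<1$, then also, for $1\le y\le c/\eps_n$,
\[
c\,\Psi_{p_*}(y)\le\pr\bigl(\abs{X_n(T)-X_0(T)}>\eps_ny\bigr)\le\pr\Bigl(\sup_{t\le T}\abs{X_n(t)-X_0(t)}>\eps_ny\Bigr)\le C\Psi_{p_*}(y).
\]
\item[$(ii)$] If $b_0>0$, then
\[
c\,\omega_p(\eps_n)\le\sup_{t\ge0}\ex\abs{X_n(t)-X_0(t)}^p\le\sup_{s\ge0}\ex\sup_{s\le t\le s+1}\abs{X_n(t)-X_0(t)}^p\le C\omega_p(\eps_n).
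\]
\item[$(iii)$] If $b_0=0$, put $\eps_n(T)=1\wedge(\abs{a_n-a_0}+\abs{\sigma_n-\sigma_0}+b_nT)$. Then, uniformly in $T\ge1$,
\[
\ex\sup_{t\le T}\abs{X_n(t)-X_0(t)}^p\le CT^p\omega_p(\eps_n(T)).
\]
If in addition $p\le p_*$ or $\sigma_n=\sigma_0$, then, uniformly in $T\ge1$,
\[
\sup_{t\le T}\ex\abs{X_n(t)-X_0(t)}^p\ge c\,T^p\omega_p(\eps_n(T)).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $\bar X_n=4X_n/\sigma_n^2$. We have $4(X_n-X_0)=\sigma_n^2(\bar X_n-\bar X_0)+(\sigma_n^2-\sigma_0^2)\bar X_0$, and the same identity with the indices interchanged. Hence
\begin{align}
\abs{X_n-X_0}&\le C\abs{\bar X_n-\bar X_0}+C\abs{\sigma_n-\sigma_0}\bar X_0,\label{up}\\
\abs{X_n-X_0}&\ge c\abs{\bar X_n-\bar X_0}-C\abs{\sigma_n-\sigma_0}(\bar X_n\wedge\bar X_0).\label{low}
\end{align}
Note that $\eps^p\le C\omega_p(\eps)$. Also, multiplying the argument of $\omega_p$ or $\Psi_{p_*}$ by a constant changes the value by a bounded factor.

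$(i)$ The upper bounds follow from \eqref{up} and Proposition~\ref{p:upper} with $\eps=C\eps_n$ and $I=[0,T]$. In the tail bound, the last term of \eqref{up} is handled by \eqref{moments} and Markov's inequality.

Let $\delta_0<1$. Since $x_0>0$, the map $(a,b,\sigma)\mapsto(4x_0/\sigma^2,4a/\sigma^2,b)$ is bi-Lipschitz near $(a_0,b_0,\sigma_0)$. So $\bar X_n$ and $\bar X_0$ satisfy (A) or (B) of Proposition~\ref{p:lower} with $\eps=c\eps_n$. Apply that proposition with $y$ replaced by a large constant multiple of $y$, and use \eqref{low}. This gives the lower tail bound. The choice $y=c/\eps_n$ then gives the lower moment bound for $p>p_*$.

For $p\le p_*$ and any $\delta_0$, Jensen's inequality reduces the lower bound to $p=1$. By \eqref{laplace}, a solution $X$ with coefficients $(a,b,\sigma)$ satisfies
\begin{equation}\label{loglap}
\log\ex e^{-\lambda X(T)}=-\frac\delta2\log(1+\lambda s)-\frac{\lambda m}{1+\lambda s},\qquad\delta=\frac{4a}{\sigma^2},\quad s=\frac{\sigma^2\ell(T)}2,\quad m=x_0e^{-bT}.
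\end{equation}
These formulas are smooth in $b\in\mathbb R$, and $(a,b,\sigma)\mapsto(\delta,s,m)$ has a smooth inverse. With $v=\lambda/(1+\lambda s)$, the partial derivatives of \eqref{loglap} in $\delta$, $s$ and $m$ are
\[
-\tfrac12\log(1+\lambda s),\qquad mv^2-\tfrac12\delta v,\qquad-v .
\]
They are linearly independent functions of $\lambda>0$, since only the first is unbounded and $m>0$. Hence there are $\lambda_1,\lambda_2,\lambda_3>0$ such that the map $(a,b,\sigma)\mapsto(\ex e^{-\lambda_iX(T)})_{i\le3}$ has an invertible Jacobian at $(a_0,b_0,\sigma_0)$. For large $n$,
\[
c\eps_n\le\max_i\abs{\ex e^{-\lambda_iX_n(T)}-\ex e^{-\lambda_iX_0(T)}}\le C\,\ex\abs{X_n(T)-X_0(T)} .
\]

$(ii)$ The lower bound follows from $(i)$. For the upper bound, use \eqref{up} and Proposition~\ref{p:upper} with $I=[s,s+1]$, noting that $b_n\ge b_0/2$ for large $n$.

$(iii)$ The processes $\widetilde X_n(t)=X_n(Tt)/T$ solve \eqref{CIRn} with the Wiener process $T^{-1/2}W_{Tt}$, the initial value $x=x_0/T\in(0,x_0]$ and the coefficients $(a_n,\beta,\sigma_n)$, where $\beta=b_nT$. We estimate their distance on $[0,1]$. If $\eps_n(T)$ is below a small constant, the upper bound follows from \eqref{up} and Proposition~\ref{p:upper}, which is uniform in $x$. Otherwise it follows from \eqref{moments}.

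Next we show that $d\coloneqq\sup_{t\le1}\ex\lvert\widetilde X_n(t)-\widetilde X_0(t)\rvert\ge c\,\eps_n(T)$. The function $f(t)=\ex\widetilde X_n(t)-\ex\widetilde X_0(t)$ satisfies
\[
f(t)+\beta\int_0^tf(s)\,ds=(a_n-a_0-\beta x)t-\tfrac12\beta a_0t^2 .
\]
All norms on quadratic polynomials are equivalent, so $(1+\beta)d\ge c(\abs{a_n-a_0}+\beta)$. This suffices if $\beta\ge1$.

If $\beta<1$, it gives $\abs{a_n-a_0}+\beta\le Cd$. Let $\mathcal L(x,a,b,\sigma)=\ex e^{-X(1)}$ for the solution started at $x$. By \eqref{loglap}, this function is smooth up to $x=0$, and
\[
\mathcal L(x,a_0,0,\sigma)=\exp\Bigl(-a_0\frac{\log(1+s)}s-\frac x{1+s}\Bigr),\qquad s=\frac{\sigma^2}2 .
\]
The derivative of this expression in $\sigma$ is at least $c$ for $\sigma$ near $\sigma_0$ and $x\in[0,x_0]$. Therefore
\[
c\abs{\sigma_n-\sigma_0}\le\abs{\mathcal L(x,a_0,0,\sigma_n)-\mathcal L(x,a_0,0,\sigma_0)}\le d+C(\abs{a_n-a_0}+\beta)\le Cd,
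\]
and again $d\ge c\,\eps_n(T)$.

By Jensen's inequality, the lower bound in $(iii)$ follows if $p\le p_*$. It also follows, for every $p$, if $\eps_n(T)$ exceeds a fixed positive constant. In the remaining case $p>p_*$, $\sigma_n=\sigma_0$ and $\eps_n(T)$ is small. Then Proposition~\ref{p:lower} applies to $4\widetilde X_n/\sigma_0^2$ and $4\widetilde X_0/\sigma_0^2$ at time $1$, under (A) with $\eps=c\,\eps_n(T)$. The choice $y=c/\eps$ completes the proof.
\end{proof}

We can now say exactly on which growing intervals CIR processes with vanishing mean reversion approximate the squared Bessel process. A sufficient condition for $p=1$, with the supremum outside the expectation, is \cite[Corollary 4.5]{MRK}.

\begin{corollary}
In the setting of Theorem~\ref{main}, let $a_n=a_0$, $\sigma_n=\sigma_0$, $0<b_n\to b_0=0$ and $T_n\ge1$. Then $\ex\sup_{t\le T_n}\abs{X_n(t)-X_0(t)}^p\to0$ if and only if
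\[
b_nT_n^2\to0\quad\text{in the case }p\le p_*,\qquad\qquad\frac{b_n^{p_*}T_n^{p+p_*}}{(\log(1/b_n))^{3/2}}\to0\quad\text{in the case }p>p_* .
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{main}$(iii)$, convergence is equivalent to $T_n^p\omega_p(1\wedge b_nT_n)\to0$. This settles the case $p\le p_*$. For $p>p_*$, both this condition and the stated one force $T_n\le b_n^{-1/2}$ for large $n$. In that range $\log(1/(b_nT_n))\asymp\log(1/b_n)$, so the two conditions are equivalent.
\end{proof}

\begin{remark}
We compare Theorem~\ref{main} with the bounds of \cite{MRK}.

1. For $p=1$, the order $\eps_n$ in \cite[Theorem 4.1]{MRK} is optimal, and it persists with the supremum inside the expectation. For $b_0>0$, the factor of order $Te^{b_nT}$ in that bound can be replaced by a constant.

2. For $p=2$, the bound $O(\eps_n)$ of \cite[Theorem 4.9]{MRK} is never sharp, since $p_*>1$. The true order is $\eps_n^2$ exactly when $\delta_0\ge2\sqrt2-2$, which includes the whole Feller range.

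3. Unlike those of \cite{MRK}, our constants are not explicit. Also, for $p>p_*$ and $\sigma_n\ne\sigma_0$, we prove the lower bound for each fixed $T$, but not uniformly in $T$.
\end{remark}

\section{Appendix}
\subsection{Special functions and an exponential functional of Brownian motion}\label{app:yor}
The Macdonald function is
\[
K_0(x)=\int_0^\infty e^{-x\cosh t}\,dt=x\int_0^\infty te^{-x\cosh t}\sinh t\,dt,\quad x>0 .
\]
It satisfies $K_0(x)\le C(1+\abs{\log x})e^{-x}$, as well as Macdonald's formula \cite[\S13.71]{Watson}
\begin{equation}\label{macdonald}
\int_0^\infty\exp\Bigl(-\frac s2-\frac{r^2+v^2}{2s}\Bigr)K_0\Bigl(\frac{rv}s\Bigr)\frac{ds}s=2K_0(r)K_0(v),\quad r,v>0.
\end{equation}
Let $B$ be a Wiener process, $r>0$, $\mu\in\mathbb R$, $V_u=re^{B_u-\mu u}$ and $\alpha(u)=\int_0^uV_t^2\,dt$. Yor's formula \cite[Theorem 4.1 and (2.9)]{MY} states that
\begin{equation}\label{yor}
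\pr(\alpha(u)\in ds,\ V_u\in dv)=\Bigl(\frac rv\Bigr)^\mu\exp\Bigl(-\frac{\mu^2u}2-\frac{r^2+v^2}{2s}\Bigr)\vartheta\Bigl(\frac{rv}s,u\Bigr)\frac{ds\,dv}{sv},
\end{equation}
where
\[
\vartheta(x,u)=\frac{xe^{\pi^2/(2u)}}{\sqrt{2\pi^3u}}\int_0^\infty e^{-t^2/(2u)-x\cosh t}\sinh t\,\sin\frac{\pi t}u\,dt .
\]

\begin{lemma}\label{l:yor}
There is an absolute constant $C$ such that, for $u\ge1$ and measurable $f\ge0$,
\[
\ex[f(V_u);\alpha(u)\le1]\le Ce^{-\mu^2u/2}u^{-3/2}\,r^\mu K_0(r)\int_0^\infty f(v)v^{-\mu-1}K_0(v)\,dv .
\]
\end{lemma}
\begin{proof}
The inequality $\abs{\sin x}\le\abs x$ gives $\vartheta(x,u)\le Cu^{-3/2}K_0(x)$ for $u\ge1$. Insert this into \eqref{yor}, use $\ind_{s\le1}\le e^{(1-s)/2}$, and integrate in $s$ by \eqref{macdonald}.
\end{proof}

\subsection{A ballot-type estimate}
\begin{lemma}\label{l:ballot}
Let $\xi$ be a Wiener process started at $1$, and let $\kappa$ range over a compact subset of $(0,\infty)$. There are $N,c>0$, depending only on this subset, such that for all $L\ge1$ the event
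\[
\mathcal E_L=\Bigl\{\min_{[0,L]}\xi>0,\quad\xi_L\in[1,2],\quad\int_0^L\bigl(e^{-2\xi_u}+e^{\kappa\xi_u-\kappa^2(L-u)}\bigr)du\le N\Bigr\}
\]
has probability at least $cL^{-3/2}$.
\end{lemma}
\begin{proof}
Brownian motion killed at zero has the symmetric transition density
\[
\gamma_s(x,v)=(2\pi s)^{-1/2}e^{-(x-v)^2/(2s)}\bigl(1-e^{-2xv/s}\bigr)\le xvs^{-3/2},
\]
and $\int_0^\infty\gamma_s(x,v)\,ds=2(x\wedge v)$. Let $E$ be the event defined by the first two conditions in $\mathcal E_L$. Then $\pr(E)=\int_1^2\gamma_L(1,x)\,dx\ge cL^{-3/2}$.

For $f\ge0$ and $0<u<L$, bounding the kernel with the larger time parameter gives
\begin{align*}
\ex[f(\xi_u);E]&=\int_1^2\!\!\int_0^\infty\gamma_u(1,v)f(v)\gamma_{L-u}(v,x)\,dv\,dx\\
&\le CL^{-3/2}\int_1^2\!\!\int_0^\infty\bigl(\gamma_u(1,v)\ind_{u\le L/2}+\gamma_{L-u}(x,v)\bigr)vf(v)\,dv\,dx .
\end{align*}
For $f(v)=e^{-2v}$, the integral of this bound over $u\in(0,L)$ is at most $CL^{-3/2}$.

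For $f(v)=e^{\kappa v}$, comparison with the Gaussian density gives $\int_0^\infty\gamma_s(x,v)ve^{\kappa v}dv\le C(1+s)e^{\kappa^2s/2}$ for $x\in[1,2]$. Both time parameters in the bound above are at most $L-u$, so
\[
\ex\bigl[e^{\kappa\xi_u-\kappa^2(L-u)};E\bigr]\le CL^{-3/2}(1+L-u)e^{-\kappa^2(L-u)/2}.
\]
Thus the conditional expectation, given $E$, of the integral in $\mathcal E_L$ is bounded uniformly in $L$ and $\kappa$. By Markov's inequality, $\pr(\mathcal E_L\mid E)\ge1/2$ for large $N$.
\end{proof}

\end{document}
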